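\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\AND}{\mathrm{AND}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand\tup[1]{\left\langle #1\right\rangle}

\title{Sharp Reverse Correlation Inequalities for Bounded Submodular and Supermodular Functions on the Hypercube}
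\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang and Chen showed that two increasing functions on $\{0,1\}^n$ that are both submodular, or both supermodular, have covariance at least a quarter of the sum of products of their $L^1$-influences. We show how far the covariance can exceed this bound. If the functions take values in $[0,1]$ and have covariance $\sigma(1-\sigma)$, where $0<\sigma\le1/2$, then
\[
\sum_{i=1}^n\Inf_i[f]\Inf_i[g]\ \ge\ 4\sigma^2\log_2\frac1\sigma,
\]
with equality exactly when $f=g$ is a disjunction or a conjunction. For such functions of independent finitely supported variables with arbitrary laws, we find the exact range of the first-order part of the covariance. On the uniform cube, the inequality survives with the same leading constant when only one of the two functions is submodular or supermodular. If both monotonicity assumptions are also dropped, the optimal leading constant is exactly halved. We also prove a Level-2 analogue of optimal order. The proofs use a martingale ordered by influence and a noise estimate for decreasing sets.

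\vspace{10pt}
\noindent\textbf{Keywords:} Correlation inequalities, Influences, Submodular functions, Level-1 inequality, Hypercontractivity

\vspace{10pt}
\noindent\textbf{Mathematics Subject Classification:} 06E30; 60C05; 60E15
\end{abstract}

\section{Introduction}

Let $\mu$ be the uniform measure on $\{0,1\}^n$. Expectations and covariances refer to $\mu$ unless another measure is named. The cube carries the coordinatewise order, and the words \emph{increasing} and \emph{decreasing} are used in the weak sense. For $f:\{0,1\}^n\to\mathbb R$, put $\partial_if(x):=f(x^{(i\to1)})-f(x^{(i\to0)})$, where $x^{(i\to b)}$ is $x$ with its $i$-th coordinate set to $b$. All influences in this paper are $L^1$-influences:
\[
\Inf_i[f]:=\E|\partial_if|,\qquad \I[f,g]:=\sum_{i=1}^n\Inf_i[f]\Inf_i[g].
\]
We call $\I[f,g]$ the \emph{cross-influence}.

\begin{defn}
A real function $f$ on $\{0,1\}^n$, or on any product of finite subsets of $\mathbb R$, is \emph{submodular} if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for all $x,y$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. It is \emph{supermodular} if $-f$ is submodular.
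\end{defn}

Talagrand~\cite{Tal96} proved that increasing Boolean functions satisfy $\Cov(f,g)\ge c\,\I[f,g]/\ln(e/\I[f,g])$. Following a suggestion of Kalai, Keller and Mossel~\cite{KKM}, Chang and Chen showed that submodularity removes the logarithm.

\begin{theorem}[Chang--Chen {\cite[Corollary 1.6]{CC}}]\label{thm:CC}
If $f,g:\{0,1\}^n\to\mathbb R$ are increasing, and are both submodular or both supermodular, then $\Cov(f,g)\ge\frac14\I[f,g]$.
\end{theorem}

Linear functions give equality, so the constant cannot be raised. For other pairs there is a large gap. The disjunction $\OR_J(x):=\max_{j\in J}x_j$ is submodular, and the conjunction $\AND_J(x):=\min_{j\in J}x_j$ is supermodular. If $f$ is either of them and $|J|=k$, then
\begin{equation}\label{eq:OR}
\Cov(f,f)=2^{-k}(1-2^{-k}),\qquad \I[f,f]=4k\cdot4^{-k}.
\end{equation}
This suggests the following question, whose answer limits every possible strengthening of Theorem~\ref{thm:CC}.

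\begin{prob}
Suppose that the functions in Theorem~\ref{thm:CC} take values in $[0,1]$. How small can $\I[f,g]$ be, given $\Cov(f,g)$?
\end{prob}

For general increasing functions there is no positive lower bound, since the tribes functions have variance bounded away from $0$ and cross-influence tending to $0$. Our main result says that under the hypotheses of Theorem~\ref{thm:CC}, the examples in \eqref{eq:OR} are extremal. Note that a positive covariance of $[0,1]$-valued functions equals $\sigma(1-\sigma)$ for a unique $\sigma\in(0,\frac12]$.

\begin{theorem}\label{thm:main}
Let $f,g:\{0,1\}^n\to[0,1]$ be increasing, and both submodular or both supermodular. If $\Cov(f,g)=\sigma(1-\sigma)$ with $\sigma\in(0,\frac12]$, then
\begin{equation}\label{eq:main}
\I[f,g]\ge4\sigma^2\log_2\frac1\sigma .
\end{equation}
Equality holds if and only if $f=g=\OR_J$ or $f=g=\AND_J$ for a set $J$ with $2^{-|J|}=\sigma$.
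\end{theorem}

\begin{cor}\label{cor:twosided}
Let $f,g:\{0,1\}^n\to[0,1]$ be increasing, and both submodular or both supermodular. Then
\[
\frac14\I[f,g]\le\Cov(f,g)\le\sqrt{\frac{\I[f,g]}{2\log_2(4/\I[f,g])}},
\]
where the right side is read as $0$ if $\I[f,g]=0$. For $f=g=\OR_{[k]}$, the ratio of the two sides of the second inequality tends to $1$ as $k\to\infty$.
\end{cor}

\begin{remark}
The Level-1 inequality says that a Boolean function of mean $\sigma$ has Level-1 Fourier weight at most $2\sigma^2\ln(1/\sigma)$; see~\cite{OD}. For $f=g$, inequality \eqref{eq:main} is a bound of the same shape in the opposite direction: the Level-1 weight $\frac14\I[f,f]$ is at least $\sigma^2\log_2(1/\sigma)$.
\end{remark}

Our proof works for all product measures. When the measure is allowed to vary, it gives a complete answer for every value of the covariance. For independent $X_1,\dots,X_n$, the role of $\frac14\I[f,g]$ is played by the first-order term of the Hoeffding decomposition,
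\[
H[f,g]:=\sum_{i=1}^n\Cov\big(\E[f(X)\mid X_i],\,\E[g(X)\mid X_i]\big).
\]

\begin{theorem}\label{thm:range}
Let $X_1,\dots,X_n$ be independent with finite supports $\Omega_i\subset\mathbb R$. Let $f,g:\prod_i\Omega_i\to[0,1]$ be increasing, and both submodular or both supermodular. If $\Cov(f(X),g(X))=\sigma(1-\sigma)$ with $\sigma\in(0,\frac12]$, then
\begin{equation}\label{eq:range}
\sigma^2\ln\frac1\sigma<H[f,g]\le\sigma(1-\sigma).
\end{equation}
For each $\sigma$, every value in this interval is attained for some $n$, $X$ and $f=g$.
\end{theorem}

We return to the uniform cube. Theorem~\ref{thm:CC} needs an assumption on both functions, as the pair $\OR_{[k]},\AND_{[k]}$ shows. The reverse inequality, up to a lower-order term, needs an assumption on only one.

\begin{theorem}\label{thm:onesided}
There is an absolute constant $K$ with the following property. Let $f,g:\{0,1\}^n\to[0,1]$, where $g$ is submodular or supermodular, and suppose that $\gamma:=|\Cov(f,g)|>0$. Then
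\[
\I[f,g]\ge2\gamma^2\Big(\log_2\frac1\gamma-K\Big).
\]
If in addition at least one of $f,g$ is increasing, then
\[
\I[f,g]\ge4\gamma^2\Big(\log_2\frac1\gamma-K\Big).
\]
The leading constants $2$ and $4$ are both optimal, even when $f=g$.
\end{theorem}

Finally we move up one Fourier level. Write $W_d[f,g]:=\sum_{|S|=d}\hat f(S)\hat g(S)$. For two submodular or two supermodular functions, Chang and Chen~\cite[Section 5]{CC} bound the deficit $\Cov(f,g)-W_1[f,g]$ from below by a nonnegative second-order remainder, which is at most $W_2[f,g]$. The next theorem shows how much larger the deficit can be.

\begin{theorem}\label{thm:second}
Let $f,g:\{0,1\}^n\to[0,1]$ be both submodular or both supermodular, but not necessarily increasing. Then $w:=W_2[f,g]\in[0,\frac14]$, and
\[
\Cov(f,g)-W_1[f,g]\le K'\frac{\sqrt w}{\ln(1/w)},
\]
where $K'$ is an absolute constant and the right side is read as $0$ if $w=0$. The functions $f=g=\OR_{[k]}$, $k\ge2$, attain this bound up to an absolute factor.
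\end{theorem}

\subsection{Related Work}

Most work on quantitative forms of Harris's inequality~\cite{Harris} bounds the covariance from below. Besides~\cite{Tal96,KKM,CC}, this includes Eldan's second-order bounds~\cite{Eldan} and their recent discrete proof~\cite{CLWW}. It also includes the sharp spectral inequalities of Chang, Liu and Liu~\cite{CLL1,CLL2}, the second of which proves Chv\'atal's conjecture.

The usual upper bounds on variances and covariances involve $L^2$-norms of derivatives. Examples are Talagrand's $L^1$-$L^2$ inequality~\cite{Tal94} and the two-function bounds in~\cite[Section 4]{CC}. For real-valued functions, these norms are not determined by the low Fourier levels. Higher-order $L^1$-$L^2$ inequalities with the optimal power of the logarithm are known; see Han and Li~\cite{HL} and the references there. The interpolation step in the proof of Theorem~\ref{thm:second} is the standard one from this literature.

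The closest earlier results on submodular functions come from learning theory. Feldman, Kothari and Vondr\'ak~\cite{FKV} used the Level-1 and Level-2 coefficients to find the relevant variables of a submodular function. Feldman and Vondr\'ak proved a junta theorem~\cite{FV16}. They also showed~\cite{FV15} that a $[0,1]$-valued submodular $g$ has only $O(\alpha^{-1}\log(1/\delta))$ coordinates with $\PP[|\partial_ig|\ge\alpha]\ge\delta$, using the boosting lemma of Goemans and Vondr\'ak~\cite{GV}. Lemma~\ref{lem:norms} is a version of that idea for norms. To our knowledge, the extremal problem considered here has not been treated before.

In the proof of Theorem~\ref{thm:onesided} we weight coordinates by Shapley values, in Owen's integral form~\cite{Owen}. We also need a noise estimate that is correct for subcubes to first order at small noise (Lemma~\ref{lem:noise}). A different noise inequality that is tight for subcubes is due to Samorodnitsky~\cite{Sam}.

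\medskip\noindent\emph{Organization.} Section~\ref{sec:prelim} collects the Fourier-analytic tools and two bounds on derivatives of submodular functions. Section~\ref{sec:lower} proves the lower bounds on the cross-influence, namely Theorems~\ref{thm:main}, \ref{thm:range} and~\ref{thm:onesided}. Section~\ref{sec:second} proves Theorem~\ref{thm:second}. Section~\ref{sec:concl} shows that no polynomial bound holds for the wider class of XOS functions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fourier Analysis and Noise}

Let $\tup{f,g}:=\E[fg]$, $\chi_S(x):=(-1)^{\sum_{i\in S}x_i}$, $\hat f(S):=\tup{f,\chi_S}$ and $\partial_{ij}:=\partial_i\partial_j$. A derivative is regarded as a function of the remaining coordinates. For $\rho\in[0,1]$, the noise operator is $T_\rho f:=\sum_S\rho^{|S|}\hat f(S)\chi_S$. Equivalently, $T_\rho f(x)$ is the mean of $f$ after each coordinate of $x$ is flipped independently with probability $(1-\rho)/2$. It preserves nonnegativity and monotonicity. Put
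\[
\B(u,v):=\int_0^1\tup{u,T_\rho v}\,d\rho .
\]
The next two identities are~\cite[Lemmas 3.4 and 3.3]{CC}, after the substitution $\rho=e^{-t}$.

\begin{fact}\label{fact:rep}
For all $f,g:\{0,1\}^n\to\mathbb R$,
\begin{align}
\Cov(f,g)&=\frac14\sum_{j}\B(\partial_jf,\partial_jg),\label{eq:rep1}\\
\Cov(f,g)-W_1[f,g]&=\frac18\sum_{i<j}\int_0^1(1-\rho)\tup{\partial_{ij}f,T_\rho\partial_{ij}g}\,d\rho.\label{eq:rep2}
\end{align}
\end{fact}

\begin{fact}[Bonami--Beckner; see {\cite[Chapters 9 and 10]{OD}}]\label{fact:hyper}
For $\rho\in[0,1]$, we have $|\tup{u,T_\rho v}|\le\|u\|_{1+\rho}\|v\|_{1+\rho}$.
\end{fact}

We also use Harris's inequality~\cite{Harris}: two decreasing functions of independent, finitely supported real random variables have nonnegative covariance.

\subsection{Derivatives of Submodular Functions}

A function $g$ is submodular if and only if every $\partial_jg$ is decreasing~\cite[Fact 2.7]{CC}. Write $\bar x:=\one-x$. We use two symmetries.

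\emph{Duality} replaces $f(x)$ by $1-f(\bar x)$. It exchanges submodularity with supermodularity, and it preserves influences and the property of being increasing. Applied to both functions, it preserves the covariance and each $W_d$. It also exchanges $\OR_J$ with $\AND_J$. In the setting of Theorem~\ref{thm:range}, the corresponding operation replaces $X$ by $-X$ and $f(x)$ by $1-f(-x)$. Hence it suffices to prove all our results in the submodular case.

\emph{Reflection} replaces $g(x)$ by $\tilde g(x):=g(\bar x)$. It preserves submodularity, and $(\partial_j\tilde g)^+(x)=(\partial_jg)^-(\bar x)$, where $t^{\pm}:=\max\{\pm t,0\}$.

Let $\mu_p$ be the product measure in which each coordinate equals $1$ with probability $p$. For a function $v$ on a cube, define
\[
\varphi(v):=\int_0^1\E_{\mu_p}[v]\,dp .
\]
If $v\ge0$ is decreasing, then $\E_{\mu_p}[v]$ is decreasing in $p$, so
\begin{equation}\label{eq:phi}
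p\,\E_{\mu_p}[v]\le\varphi(v).
\end{equation}

\begin{lemma}\label{lem:shapley}
If $g:\{0,1\}^n\to[0,1]$ is submodular, then $\sum_j\varphi\big((\partial_jg)^+\big)\le1$.
\end{lemma}

\begin{proof}
Identify points of the cube with subsets of $[n]$. Let $Z_1,\dots,Z_n$ be independent and uniform on $[0,1]$. Put $P_j:=\{i:Z_i<Z_j\}$ and $d_j:=g(P_j\cup\{j\})-g(P_j)$. Conditioning on $Z_j$ gives $\E[d_j^+]=\varphi((\partial_jg)^+)$. With $S:=\{j:d_j>0\}$, submodularity and telescoping give, almost surely,
\[
\sum_jd_j^+\le\sum_{j\in S}\big(g((P_j\cap S)\cup\{j\})-g(P_j\cap S)\big)=g(S)-g(\emptyset)\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:norms}
If $g:\{0,1\}^n\to[0,1]$ is submodular and $m\ge1$ is an integer, then
\[
\sum_j\|\partial_jg\|_m\le4m\qquad\text{and}\qquad\sum_{i<j}\|\partial_{ij}g\|_m^2\le32m^2.
\]
\end{lemma}

\begin{proof}
Let $p:=1-2^{-1/m}\ge\frac1{2m}$. If $x^1,\dots,x^m$ are independent with law $\mu_p$, then $x^1\vee\dots\vee x^m$ is uniform. For decreasing $v\ge0$ we have $v(x^1\vee\dots\vee x^m)^m\le\prod_iv(x^i)$. Hence $\|v\|_m\le\E_{\mu_p}[v]\le2m\varphi(v)$ by \eqref{eq:phi}. Lemma~\ref{lem:shapley} now gives $\sum_j\|(\partial_jg)^+\|_m\le2m$, and reflection gives the same bound for the negative parts.

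For any $h$ we have $\|\partial_ih\|_m\le2\|h\|_m$. Therefore $\|\partial_{ij}g\|_m^2\le4\|\partial_ig\|_m\|\partial_jg\|_m$, and the sum over $i<j$ is at most $2(4m)^2$.
\end{proof}

\section{Lower Bounds for the Cross-Influence}\label{sec:lower}

\subsection{A Martingale Proof of Theorem~\ref{thm:main}}

We prove a weighted inequality for an arbitrary product measure on the cube.

\begin{theorem}\label{thm:biased}
Let $\nu$ be the product measure with $\nu(x_j=1)=p_j\in(0,1)$, and put $q_j:=1-p_j$. Let $f,g:\{0,1\}^n\to[0,1]$ be increasing and submodular, and put $a_j:=\E_\nu[\partial_jf]$ and $b_j:=\E_\nu[\partial_jg]$. If $\Cov_\nu(f,g)=\sigma(1-\sigma)$ with $\sigma\in(0,\frac12]$, then
\begin{equation}\label{eq:biased}
\sum_{j=1}^na_jb_j\,q_j^2\ln\frac1{q_j}\ge\sigma^2\ln\frac1\sigma .
\end{equation}
Equality holds if and only if $f=g=\OR_J$ for a set $J$ with $\prod_{j\in J}q_j=\sigma$.
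\end{theorem}

The proof reduces \eqref{eq:biased} to an inequality on the half-line. For $L>0$, let
\[
\psi(L):=\frac{\ln(1+L)}{L}=\int_0^1\frac{ds}{1+sL}.
\]
The integral shows that $\psi$ is strictly decreasing and strictly convex.

\begin{lemma}\label{lem:line}
Let $h:[0,\infty)\to[0,\infty)$ be a nonzero, decreasing, right-continuous step function with bounded support. Put $A:=\int h$ and $B:=\int h^2$. Then
\[
\int_0^\infty\frac{h(t)^2}{1+t}\,dt\ge B\,\psi(A^2/B),
\]
and equality implies that $h$ takes only one nonzero value.
\end{lemma}

\begin{proof}
We use the classical representation of a decreasing density as a mixture of uniform ones. Write $h^2=\sum_ic_iL_i^{-1}\one_{[0,L_i)}$ with distinct $L_i>0$ and with $c_i>0$. Then $\sum_ic_i=B$. Since $th(t)\le\int_0^th$,
\[
\sum_ic_iL_i=2\int_0^\infty th(t)^2\,dt\le2\int_0^\infty h(t)\int_0^th(s)\,ds\,dt=A^2.
\]
The integral in the lemma equals $\sum_ic_i\psi(L_i)$. By Jensen's inequality, this is at least $B\psi(\sum_ic_iL_i/B)\ge B\psi(A^2/B)$. Jensen's inequality is strict unless there is a single term.
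\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:biased}]
In this proof, expectations are taken under $\nu$. Put $r_j:=q_j\sqrt{a_jb_j}$, and label the coordinates so that $r_1\ge\dots\ge r_n$. Define
\[
u_j:=\E[\partial_jf\mid x_1,\dots,x_{j-1}],\qquad v_j:=\E[\partial_jg\mid x_1,\dots,x_{j-1}].
\]
These functions are nonnegative and decreasing, so they are largest at the point $0$. The $j$-th difference of the Doob martingale of $f$ is
\begin{equation}\label{eq:doob}
\E[f\mid x_1,\dots,x_j]-\E[f\mid x_1,\dots,x_{j-1}]=(x_j-p_j)u_j,
\end{equation}
and likewise for $g$. Set $s_j:=p_j\sqrt{u_j(0)v_j(0)}$ and $N_j:=\prod_{i\le j}q_i^{-1}$, with $N_0=1$.

\begin{claim}\label{claim}
The following three inequalities hold:
\[
\sum_jr_js_j\ge\sigma(1-\sigma),\qquad s_j\le(N_j-N_{j-1})r_j,\qquad\sum_js_j\le1-\sigma.
\]
\end{claim}

\begin{proof}
By \eqref{eq:doob}, $\Cov_\nu(f,g)=\sum_jp_jq_j\E[u_jv_j]$. The number $\E[u_jv_j]$ is at most $a_jv_j(0)$ and at most $b_ju_j(0)$. Taking the geometric mean gives $p_jq_j\E[u_jv_j]\le r_js_j$, which proves the first inequality.

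The event $x_1=\dots=x_{j-1}=0$ has probability $1/N_{j-1}$. Thus $u_j(0)\le N_{j-1}a_j$ and $v_j(0)\le N_{j-1}b_j$. It follows that $s_j\le(p_j/q_j)N_{j-1}r_j$, which is the second inequality.

For $k\in[n]$, summing \eqref{eq:doob} over $j\le k$ at the point $0$ gives
\begin{equation}\label{eq:U}
U_k:=q_1a_1+\sum_{j\le k}p_ju_j(0)=\E[f\mid x_1=1]-\E[f\mid x_1=\dots=x_k=0]\le1.
\end{equation}
Define $V_k\le1$ in the same way from $g$. By Cauchy--Schwarz,
\begin{equation}\label{eq:budget}
r_1+\sum_{j\le k}s_j\le\sqrt{U_kV_k}\le1 .
\end{equation}
Hence $\sigma(1-\sigma)\le r_1\sum_js_j\le r_1(1-r_1)$. As $\sigma\le\frac12$, this forces $r_1\ge\sigma$. The third inequality now follows from \eqref{eq:budget} with $k=n$.
\end{proof}

Define step functions $R,S$ on $[0,\infty)$ by
\[
R(t):=r_j,\qquad S(t):=\frac{s_j}{N_j-N_{j-1}}\qquad\text{for }N_{j-1}\le1+t<N_j,
\]
and let both vanish when $1+t\ge N_n$. Then $R$ is decreasing, and the left side of \eqref{eq:biased} equals $\int R(t)^2(1+t)^{-1}dt$. Claim~\ref{claim} says that
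\[
\int RS\ge\sigma(1-\sigma),\qquad0\le S\le R,\qquad\int S\le1-\sigma.
\]

If $\int R\le1-\sigma$, let $h:=R$, so that $\int h^2\ge\int RS$. Otherwise, choose $T$ with $\int_0^TR=1-\sigma$, and let $h:=R\one_{[0,T)}$. In this case $(R(t)-R(T))(h(t)-S(t))\ge0$ for all $t$, and so
\[
\int h^2-\int RS=\int R\,(h-S)\ge R(T)\int(h-S)\ge0.
\]
In both cases $A:=\int h\le1-\sigma$ and $B:=\int h^2\ge\sigma(1-\sigma)$. Lemma~\ref{lem:line} gives
\begin{equation}\label{eq:chain}
\int\frac{R(t)^2}{1+t}\,dt\ge\int\frac{h(t)^2}{1+t}\,dt\ge B\psi\Big(\frac{A^2}B\Big)\ge\sigma(1-\sigma)\,\psi\Big(\frac{1-\sigma}\sigma\Big)=\sigma^2\ln\frac1\sigma .
\end{equation}
This proves \eqref{eq:biased}.

Suppose that equality holds throughout \eqref{eq:chain}. Then $R=h$, $A=1-\sigma$ and $B=\sigma(1-\sigma)$. Moreover, $h$ has a single nonzero value, which must be $B/A=\sigma$. So for some $k$ we have $r_1=\dots=r_k=\sigma$, $r_j=0$ for $j>k$, and $N_k=1/\sigma$. The first inequality of Claim~\ref{claim} becomes $\sum_{j\le k}s_j\ge1-\sigma$, and \eqref{eq:budget} gives $U_k=V_k=1$.

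By \eqref{eq:U}, both functions equal $1$ whenever $x_1=1$, and equal $0$ whenever $x_1=\dots=x_k=0$. Since $r_1=\dots=r_k$, any of these $k$ coordinates could have been labelled first. Therefore $f=g=\OR_{[k]}$.

Conversely, let $f=g=\OR_J$ with $\prod_{j\in J}q_j=\sigma$. Then $a_j=b_j=\sigma/q_j$ for $j\in J$, and $a_j=b_j=0$ otherwise. Thus \eqref{eq:biased} is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:biased} with all $p_j=\frac12$. The left side of \eqref{eq:biased} is then $\frac{\ln2}4\I[f,g]$. The supermodular case follows by duality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twosided}]
The first inequality is Theorem~\ref{thm:CC}. Write $\gamma:=\Cov(f,g)$ and $\I:=\I[f,g]$, and assume that $\gamma>0$. The function $t^2\log_2(1/t)$ is increasing on $(0,\frac12]$, and $\gamma\le\sigma$. So Theorem~\ref{thm:main} gives $\I\ge4\gamma^2\log_2(1/\gamma)$. In particular $\I\ge4\gamma^2$, that is, $\log_2(1/\gamma)\ge\frac12\log_2(4/\I)$. Substituting this back gives $\I\ge2\gamma^2\log_2(4/\I)$, and the logarithm is positive because $\I\le4\gamma\le1$. The last assertion follows from \eqref{eq:OR}.
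\end{proof}

\subsection{Independent Variables and the Proof of Theorem~\ref{thm:range}}

The upper bound in \eqref{eq:range} is the analogue of Theorem~\ref{thm:CC}, and we include its short proof. For the lower bound, we write each variable as a maximum of independent two-valued variables.

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Assume that $f,g$ are submodular. For $s<t$ in $\Omega_i$, put
\[
\Delta_i^{s,t}f:=\E[f\mid X_1,\dots,X_{i-1},X_i=t]-\E[f\mid X_1,\dots,X_{i-1},X_i=s].
\]
By submodularity, this is a decreasing function of $X_1,\dots,X_{i-1}$. The Doob decomposition gives
\[
\Cov(f,g)=\sum_i\sum_{s<t}\PP[X_i=s]\,\PP[X_i=t]\;\E\big[\Delta_i^{s,t}f\cdot\Delta_i^{s,t}g\big].
\]
If each expectation of a product is replaced by the product of the expectations, the right side becomes $H[f,g]$. So Harris's inequality gives $H[f,g]\le\Cov(f,g)$. This step does not require the covariance to be positive.

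Next write $\Omega_i=\{t_{i,0}<\dots<t_{i,m_i}\}$. Take independent bits $\xi_{i,l}$, for $1\le l\le m_i$, with means
\[
p_{i,l}:=\PP[X_i=t_{i,l}\mid X_i\le t_{i,l}]\in(0,1).
\]
Let $\Phi(\xi)_i:=t_{i,l}$, where $l$ is the largest index with $\xi_{i,l}=1$, or $l=0$ if there is none. A telescoping product shows that $\Phi(\xi)$ has the law of $X$. Also,
\[
\Phi(\xi\vee\xi')=\Phi(\xi)\vee\Phi(\xi'),\qquad\Phi(\xi\wedge\xi')\le\Phi(\xi)\wedge\Phi(\xi').
\]
Hence composition with $\Phi$ preserves the property of being increasing and submodular.

Let $q_{i,l},a_{i,l},b_{i,l}$ be the quantities in Theorem~\ref{thm:biased} for $f\circ\Phi$ and $g\circ\Phi$. The functions $f_i:=\E[f\mid X_i]$ and $g_i:=\E[g\mid X_i]$ are increasing and depend on one variable, so they are submodular. Moreover, $f_i\circ\Phi$ is the conditional expectation of $f\circ\Phi$ given the bits $(\xi_{i,l})_l$. It therefore has the same mean derivatives $a_{i,l}$ in these bits, and similarly for $g_i\circ\Phi$. The upper bound just proved, applied to $f_i\circ\Phi$ and $g_i\circ\Phi$, gives $\Cov(f_i,g_i)\ge\sum_lp_{i,l}q_{i,l}a_{i,l}b_{i,l}$.

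We have $pq>q^2\ln(1/q)$ whenever $p=1-q\in(0,1)$, and some product $a_{i,l}b_{i,l}$ is positive by \eqref{eq:biased}. Thus
\[
H[f,g]\ge\sum_{i,l}p_{i,l}q_{i,l}a_{i,l}b_{i,l}>\sum_{i,l}a_{i,l}b_{i,l}\,q_{i,l}^2\ln\frac1{q_{i,l}}\ge\sigma^2\ln\frac1\sigma .
\]

Finally, take $f=g=\OR_{[k]}$ and independent bits with $\PP[X_j=0]=q_j\in(0,1]$, where $\prod_jq_j=\sigma$. The covariance is $\sigma(1-\sigma)$, and $H[f,g]=\sigma^2\sum_j(q_j^{-1}-1)$. The set of admissible vectors $(q_j)$ is connected. It contains $(\sigma^{1/k},\dots,\sigma^{1/k})$ and $(\sigma,1,\dots,1)$, so $H[f,g]$ takes every value between $\sigma^2k(\sigma^{-1/k}-1)$ and $\sigma(1-\sigma)$. The first of these tends to $\sigma^2\ln(1/\sigma)$ as $k\to\infty$.
\end{proof}

\subsection{A Noise Estimate and the Proof of Theorem~\ref{thm:onesided}}

When $f$ is arbitrary, $u_j$ need not be largest at $0$, and the martingale argument breaks down. We use \eqref{eq:rep1} instead. Ordinary hypercontractivity would lose a constant factor here, because it is not tight for subcubes. The following estimate avoids this loss by also recording a biased measure of the set. A set is called \emph{decreasing} if its indicator is decreasing.

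\begin{lemma}\label{lem:noise}
Let $\varepsilon\in[0,\frac12]$, $\rho:=1-2\varepsilon$ and $\delta:=\log_2(1+\varepsilon\rho)$. Every decreasing set $A\subseteq\{0,1\}^n$ satisfies
\[
\|T_\rho\one_A\|_2^2\le\mu(A)^{1+\delta}\mu_\varepsilon(A).
\]
\end{lemma}

\begin{proof}
We use induction on $n$. The cases $n=0$ and $A=\emptyset$ are trivial. Otherwise, let $A_1\subseteq A_0$ be the sections of $A$ in the last coordinate. Both are decreasing, and $0\in A_0$. Define $M>0$ and $t,X,Y\in[0,1]$ by
\[
M:=\tfrac12\mu(A_0)^{1+\delta}\mu_\varepsilon(A_0),\qquad t:=\frac{\mu(A_1)}{\mu(A_0)},\qquad X^2:=t^{1+\delta},\qquad Y^2:=\frac{\mu_\varepsilon(A_1)}{\mu_\varepsilon(A_0)}.
\]
Put $\theta:=\varepsilon\rho$ and $\eta:=2\varepsilon(1-\varepsilon)=\varepsilon+\theta$. With $h_b:=T_\rho\one_{A_b}$, the two sections of $T_\rho\one_A$ are $(1-\varepsilon)h_0+\varepsilon h_1$ and $\varepsilon h_0+(1-\varepsilon)h_1$. By Cauchy--Schwarz and the induction hypothesis,
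\begin{equation}\label{eq:LHS}
\|T_\rho\one_A\|_2^2=\frac{1-\eta}2\big(\|h_0\|_2^2+\|h_1\|_2^2\big)+\eta\tup{h_0,h_1}\le M\big[1+X^2Y^2-\eta(1-XY)^2\big].
\end{equation}

We now bound $\mu(A)^{1+\delta}\mu_\varepsilon(A)$ from below. Let $z:=\frac{1-t}{1+t}\in[0,1]$. Since $0\le\delta\le1$, all the coefficients $\binom{1+\delta}{2j}$ are nonnegative. Hence
\[
\frac{1+X^2}{2\big(\frac{1+t}2\big)^{1+\delta}}=\frac{(1+z)^{1+\delta}+(1-z)^{1+\delta}}2=\sum_{j\ge0}\binom{1+\delta}{2j}z^{2j}\le1+(2^\delta-1)z^2=1+\theta z^2.
\]
As $X^2\le t$, we have $z\le\frac{1-X^2}{1+X^2}$. Applying Cauchy--Schwarz to $1-X^2=(1-XY)+X(Y-X)$ then gives
\[
(1+X^2)z^2\le\frac{(1-X^2)^2}{1+X^2}\le D:=(1-XY)^2+(X-Y)^2.
\]
Consequently $2\big(\frac{1+t}2\big)^{1+\delta}\ge(1+X^2)(1-\theta z^2)\ge1+X^2-\theta D$, and so
\begin{equation}\label{eq:RHS}
\begin{aligned}
\mu(A)^{1+\delta}\mu_\varepsilon(A)&=2M\Big(\frac{1+t}2\Big)^{1+\delta}\big(1-\varepsilon(1-Y^2)\big)\\
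&\ge M\big[(1+X^2)\big(1-\varepsilon(1-Y^2)\big)-\theta D\big].
\end{aligned}
\end{equation}
Subtract the square bracket in \eqref{eq:LHS} from the one in \eqref{eq:RHS}, and use the identity
\[
(1-XY)^2-(1+X^2)(1-Y^2)=(X-Y)^2-2X^2(1-Y^2).
\]
The difference is $\rho X^2(1-Y^2)+2\varepsilon^2(X-Y)^2\ge0$, which completes the induction.
\end{proof}

\begin{cor}\label{cor:integrated}
There is an absolute constant $c_0\ge1$ such that every decreasing set $A$ with $\mu(A)=2^{-k}$ and real $k>c_0$ satisfies
\[
\int_0^1\|T_\rho\one_A\|_2\,d\rho\le2\sqrt{\mu(A)}\,\min\left\{\sqrt{\frac{\varphi(\one_A)}{k-c_0}},\ \frac2{k-c_0}\right\}.
\]
\end{cor}

\begin{proof}
Write $\alpha:=\mu(A)$ and $\varphi:=\varphi(\one_A)\le1$, and let $\Lambda$ be the integral on the left. For $\varepsilon\in[0,\frac14]$, put $\tau(\varepsilon):=\ln(1+\varepsilon-2\varepsilon^2)$. Then $\tau(\varepsilon)\ge\varepsilon-\frac52\varepsilon^2\ge\frac38\varepsilon$. By the mean value theorem, for every $k>0$,
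\[
J(k):=\int_0^{1/4}e^{-k\tau(\varepsilon)}\,d\varepsilon\le\int_0^\infty\Big(e^{-k\varepsilon}+\frac52k\varepsilon^2e^{-3k\varepsilon/8}\Big)d\varepsilon\le\frac1k+\frac{100}{k^2}.
\]
For $\rho\le\frac12$, Lemma~\ref{lem:noise} and \eqref{eq:phi} give $\|T_\rho\one_A\|_2^2\le\|T_{1/2}\one_A\|_2^2\le4\alpha\varphi(8/9)^k$. For $\rho\ge\frac12$ we apply Lemma~\ref{lem:noise} directly. Thus
\[
\Lambda\le2\sqrt\alpha\int_0^{1/4}\sqrt{\mu_\varepsilon(A)}\,e^{-k\tau(\varepsilon)/2}\,d\varepsilon+\sqrt{\alpha\varphi}\,(8/9)^{k/2}.
\]
The integral is at most $\sqrt{\varphi J(k)}$ by Cauchy--Schwarz. It is also at most $J(k/2)$, since $\mu_\varepsilon(A)\le1$. So there is an absolute $c\ge1$ such that, for $k\ge1$,
\[
\Lambda\le2\sqrt\alpha\,\Big(1+\frac ck\Big)\min\left\{\sqrt{\frac\varphi k},\ \frac2k\right\}.
\]
Take $c_0:=2c$, and note that $(1+c/k)^2\le k/(k-c_0)$ for $k>c_0$.
\end{proof}

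The next bound is linear in the decreasing function, so it can be summed over coordinates.

\begin{prop}\label{prop:linear}
Let $\ell>0$ and $\lambda:=2^{\ell+c_0+5}/\ell$. If $u:\{0,1\}^n\to[0,1]$ is arbitrary and $v:\{0,1\}^n\to[0,\infty)$ is decreasing, then
\[
\B(u,v)\le\lambda\,\E[u]\,\E[v]+\frac{\varphi(v)}{\lambda\ell}.
\]
\end{prop}

\begin{proof}
Since $v=\int_0^\infty\one_{\{v>s\}}\,ds$, we may assume that $v=\one_A$ for a nonempty decreasing set $A$. Write $a:=\E[u]$, $\alpha:=\mu(A)=2^{-k}$ and $\varphi:=\varphi(\one_A)\in(0,1]$. The function $T_\rho\one_A$ is largest at $0$, where it equals $\mu_{(1-\rho)/2}(A)$. Hence $\B(u,\one_A)\le2a\varphi$, which settles the case $\lambda\alpha\ge2\varphi$.

Suppose that $\lambda\alpha<2\varphi$. Equivalently,
\[
k-c_0>\ell+4-\log_2(\ell\varphi).
\]
If $\ell\varphi\le16$, then $k-c_0>\ell$. If $\ell\varphi>16$, then $k-c_0>\ell+4-\log_2\ell\ge\ell/2$, and so $2/(k-c_0)\le4/\ell\le\sqrt{\varphi/\ell}$. In both cases Corollary~\ref{cor:integrated} applies, and the minimum in it is at most $\sqrt{\varphi/\ell}$. Since $\|u\|_2\le\sqrt a$, we obtain
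\[
\B(u,\one_A)\le2\sqrt{a\alpha\varphi/\ell}\le\lambda a\alpha+\frac{\varphi}{\lambda\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
By duality, assume that $g$ is submodular. Put $Q^\pm:=\sum_j\B(|\partial_jf|,(\partial_jg)^\pm)\ge0$. For every $\ell>0$, Proposition~\ref{prop:linear} and Lemma~\ref{lem:shapley} give
\[
Q^\pm\le\lambda\sum_j\Inf_j[f]\,\E[(\partial_jg)^\pm]+\frac1{\lambda\ell},
\]
where for $Q^-$ we first reflect both functions.

By \eqref{eq:rep1}, we always have $4\gamma\le Q^++Q^-$. If $g$ is increasing, then $Q^-=0$. If $f$ is increasing, then $4\Cov(f,g)=Q^+-Q^-$. In these two cases $4\gamma\le\max\{Q^+,Q^-\}$. Therefore
\[
4\gamma\le\lambda\,\I[f,g]+\frac b{\lambda\ell},
\]
where $b:=1$ if $f$ or $g$ is increasing, and $b:=2$ otherwise.

Let $K:=c_0+6$, and choose $\ell:=\log_2\frac b{2\gamma}-c_0-5\ge\log_2\frac1\gamma-K$. If $\ell\le0$, there is nothing to prove. Otherwise $\lambda\ell=b/(2\gamma)$, and
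\[
\I[f,g]\ge\frac{2\gamma}\lambda=\frac4b\,\gamma^2\ell .
\]
This proves both inequalities.

The constant $4$ is optimal by \eqref{eq:OR}. For the constant $2$, take disjoint sets $J,J'$ of size $k$, and let
\[
f=g=\OR_J\cdot(1-\AND_{J'}).
\]
Both factors are nonnegative and submodular. They depend on disjoint sets of variables, and one is increasing while the other is decreasing. Hence $\partial_{ij}g\le0$ for all $i\ne j$. We have $\E[g]=(1-2^{-k})^2$, so $\gamma=(2+o(1))2^{-k}$. Each of the $2k$ relevant coordinates has influence $2^{1-k}(1-2^{-k})$. Thus
\[
\I[g,g]=(8+o(1))k4^{-k}=(2+o(1))\gamma^2\log_2(1/\gamma).\qedhere
\]
\end{proof}

\section{An Upper Bound for the Higher Levels}\label{sec:second}

We combine the Chang--Chen identity \eqref{eq:rep2} with Lemma~\ref{lem:norms}. We interpolate between $L^1$ and $L^m$, with $m$ of logarithmic size.

\begin{proof}[Proof of Theorem~\ref{thm:second}]
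Assume that $f,g$ are submodular. Then $\partial_{ij}f\le0$, so $\|\partial_{ij}f\|_1=-4\hat f(\{i,j\})$, and similarly for $g$. Put
\[
\Sigma(p):=\sum_{i<j}\|\partial_{ij}f\|_p\|\partial_{ij}g\|_p .
\]
Then $\Sigma(1)=16w$, so $w\ge0$. Also $w\le\sqrt{\Var(f)\Var(g)}\le\frac14$. If $w=0$, every term in \eqref{eq:rep2} vanishes.

Suppose that $w>0$. Let $L:=\ln(1/w)>1$ and $m:=\lceil L\rceil+2$, so that $4\le m\le4L$. By Lemma~\ref{lem:norms} and Cauchy--Schwarz, $\Sigma(m)\le32m^2$. For $\rho\in[0,1]$, define $\beta\in[0,1]$ by $\frac1{1+\rho}=\beta+\frac{1-\beta}m$. Then
\[
\beta\ge\frac1{1+\rho}-\frac1m\ge\frac12+\frac{1-\rho}4-\frac1m .
\]
Apply H\"older's inequality, first to each norm and then to the sum over pairs. This gives
\[
\Sigma(1+\rho)\le\Sigma(1)^\beta\,\Sigma(m)^{1-\beta}\le32m^2\zeta^\beta,\qquad\text{where }\zeta:=\frac w{2m^2}<1.
\]
Since $m\ge L$ and $2m^2\le e^m$, we have $\zeta^{-1/m}\le e^2$. Also $\zeta^{1/2}\le\sqrt w/m$ and $\zeta\le e^{-L}$. Therefore
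\[
\Sigma(1+\rho)\le32e^2m\sqrt w\,e^{-L(1-\rho)/4}.
\]
By \eqref{eq:rep2} and Fact~\ref{fact:hyper},
\[
\Cov(f,g)-W_1[f,g]\le4e^2m\sqrt w\int_0^\infty se^{-Ls/4}\,ds=\frac{64e^2m\sqrt w}{L^2}\le256e^2\,\frac{\sqrt w}L .
\]

For $f=g=\OR_{[k]}$, we have $\hat f(S)^2=4^{-k}$ for every nonempty $S\subseteq[k]$. So the deficit is $(2^k-1-k)4^{-k}$, and $w=\binom k24^{-k}$. For $k\ge2$, both the deficit and $\sqrt w/\ln(1/w)$ are within absolute factors of $2^{-k}$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

A function is \emph{XOS} if it is a maximum of linear forms with nonnegative coefficients. This class contains every increasing submodular function that vanishes at $0$, and it also has dimension-free Fourier tail bounds~\cite{FV15}. Nevertheless, our inequalities do not extend to it, even with a worse exponent. We use a tribes-type function, of the kind used for the junta lower bound in~\cite{FV16}.

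\begin{prop}
For every $k\ge1$, there is an XOS function $g$ with values in $[0,1]$ such that $\Var(g)\ge\frac3{16k^2}$ and $\I[g,g]\le\frac4{k2^k}$.
\end{prop}

\begin{proof}
Split $n=k2^k$ coordinates into blocks $B_1,\dots,B_{2^k}$ of size $k$, and let $g(x):=\max_t\frac1k\sum_{j\in B_t}x_j$. The probability $p$ that $g=1$ is $1-(1-2^{-k})^{2^k}\in[\frac12,\frac34]$, and otherwise $g\le1-\frac1k$. Hence $\Var(g)\ge p(1-p)/k^2\ge3/(16k^2)$.

Fix $x$ and a block attaining the maximum. Lowering a coordinate outside this block does not change $g$, and lowering one inside it changes $g$ by at most $1/k$. Thus $\sum_jx_j\partial_jg(x)\le1$, and averaging gives $\sum_j\Inf_j[g]\le2$. All influences are equal, so $\I[g,g]\le4/n$.
\end{proof}

Two questions remain open on the uniform cube. First, when $\sigma$ is not a power of $\frac12$, inequality \eqref{eq:main} is strict, and we have not determined the exact infimum of $\I[f,g]$. Second, we do not know whether \eqref{eq:main} holds without any error term when $g$ is increasing and submodular and $f:\{0,1\}^n\to[0,1]$ is arbitrary. Theorem~\ref{thm:onesided} proves this up to an additive error $O(\sigma^2)$.

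\end{document}
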